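\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Quasi-Newton Updates under Inexact Line Search:\\
Sharp Complexity of DFP and the Broyden Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an inexact line search slows down the classical quasi-Newton methods on
convex quadratic functions. With exact steps, all members of the Broyden family coincide with the
conjugate gradient method and need $\Theta(\sqrt\kappa\log(1/\delta))$ iterations to reach a small
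accuracy $\delta$, where $\kappa$ is the condition number. Let the initial matrix dominate the
Hessian, and let the update give weight $\vartheta$ to BFGS and $1-\vartheta$ to DFP. We prove that
relative step-length errors of size at most $h$ replace $\sqrt\kappa$ by
$\sqrt\kappa+\min\{h\kappa,\sqrt{h\kappa/\vartheta}\}$, with matching upper and lower bounds.
Hence, for any fixed strong Wolfe tolerance, the worst case of DFP is that of the gradient method.
We then obtain matching bounds for independent random errors. For DFP with uniformly distributed
errors the order is $\kappa^{2/3}$, and every exponent in $(1/2,1]$ occurs for some distribution.
The lower bounds rest on a growth estimate for the residual polynomial in the complex plane. They
apply to the tridiagonal problem on which Kanamori and Ohara observed a gap between DFP and BFGS
that their influence function cannot detect. In dimension $n$, under uniform errors, BFGS solves
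that problem to polynomial accuracy in $n^{1+o(1)}$ iterations, and DFP takes $n^{4/3+o(1)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We study the number of iterations that quasi-Newton methods with an inexact line search need for
the problem
\begin{align*}
 \text{minimize}\ \ f(x)=\tfrac12(x-x^*)^\top A(x-x^*),\qquad x\in\Real^n,
\end{align*}
where $A$ is symmetric positive definite. Our purpose is to find this number, up to constant
factors, for the DFP formula, the BFGS formula and every formula between them.

Let us recall the methods. Given a Hessian approximation $B_k$, let $\alpha_k$ be the
\emph{exact} step length from $x_k$ along $-B_k^{-1}\nabla f(x_k)$. The line search commits a
relative error $\eps_k$, so that
\begin{align*}
 x_{k+1}=x_k-(1+\eps_k)\alpha_kB_k^{-1}\nabla f(x_k).
\end{align*}
With $s=x_{k+1}-x_k$ and $y=\nabla f(x_{k+1})-\nabla f(x_k)$, the two standard updates are
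\begin{align*}
 B^{DFP}&=\Big(I-\frac{ys^\top}{s^\top y}\Big)B_k\Big(I-\frac{sy^\top}{s^\top y}\Big)
 +\frac{yy^\top}{s^\top y},&
 B^{BFGS}&=B_k-\frac{B_kss^\top B_k}{s^\top B_ks}+\frac{yy^\top}{s^\top y}.
\end{align*}
The convex Broyden family \cite{broyden} consists of the updates
\begin{align*}
 B_{k+1}=\vartheta B^{BFGS}+(1-\vartheta)B^{DFP},\qquad \vartheta\in[0,1]\ \text{fixed}.
\end{align*}
If all $\eps_k$ vanish, the iterates do not depend on $\vartheta$ \cite{dixon}, and they are those
of the conjugate gradient method with preconditioner $B_0$ \cite[Chapter 6]{nw}. The well-known
superiority of BFGS over DFP is therefore entirely an effect of the errors $\eps_k$.

Kanamori and Ohara \cite{ko} measured this effect by the influence function, that is, the
derivative of $B_{k+1}$ with respect to $\eps_k$. Among a large class of updates, they found it
bounded only for BFGS. They also noted that it vanishes for every update when $f$ is quadratic.
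Yet in their experiment on a quadratic function, with $\eps_k$ uniform on $[-h,h]$, the errors
left BFGS almost unaffected and made DFP several times slower than BFGS. This is the phenomenon
that we quantify.

Suppose that $A\preceq B_0\preceq\kappa A$. We show that reducing $f$ by a small factor $\delta$
takes $\Theta(T\log(1/\delta))$ iterations on the hardest problem, where $T$ is given in
Table~\ref{tbl:summary}. For random errors distributed as $\eps$, all entries come from the single
equation
\begin{align*}
 T^2\;\E\log\Big(1+\frac{\vartheta+1/T}{\eps^2}\Big)=\kappa .
\end{align*}
Thus the exponent of DFP is decided by how often the line search is almost exact.

\begin{table}[tb]
\centering
\caption{Order of the number of iterations per unit of $\log(1/\delta)$. The second row is uniform
in $h$. In the last two rows $h>0$ is fixed. All rows are uniform in $\vartheta$.}
\label{tbl:summary}
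\vspace{2mm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 errors $\eps_k$ & DFP & Broyden, $0<\vartheta<1$ & BFGS\\\hline
 zero & $\sqrt\kappa$ & $\sqrt\kappa$ & $\sqrt\kappa$\\
 worst case in $[-h,h]$ & $\sqrt\kappa+h\kappa$ &
 $\sqrt\kappa+\min\{h\kappa,\sqrt{h\kappa/\vartheta}\}$ & $\sqrt\kappa$\\
 constant, equal to $h$ & $\kappa$ & $\min\{\kappa,\ \sqrt\kappa\,\vartheta^{-1/2}\}$ & $\sqrt\kappa$\\
 uniform on $[-h,h]$ & $\kappa^{2/3}$ & $\min\{\kappa^{2/3},\ \sqrt\kappa\,\vartheta^{-1/4}\}$ &
 $\sqrt\kappa$
\end{tabular}
\end{table}

The closest earlier result is due to Powell \cite{powell86}. For two variables and unit steps, he
showed that DFP can need a number of iterations proportional to the large eigenvalue of $B_0$,
while BFGS needs only its logarithm. That analysis involves no line search. Rodomanov and Nesterov
\cite{rn} treated the convex Broyden family with unit steps under our condition on $B_0$. They
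obtained the linear rate $1-1/\kappa$ and superlinear rates that depend on the dimension. For BFGS
with Wolfe steps, Jin, Jiang and Mokhtari \cite{jjm} proved the rate of the gradient method on
smooth strongly convex functions. Tyurin et al.\ \cite{tyurin} gave an accelerated bound on a class
that contains the quadratics, so we do not claim the acceleration of BFGS itself as new. For
nonquadratic functions, Lenard \cite{lenard} gave conditions on the line-search error under which
DFP converges. Byrd, Nocedal and Yuan \cite{bny} proved convergence with Wolfe steps on uniformly
convex functions for every $\vartheta>0$, and Liu et al.\ \cite{liu} showed that it can fail for
$\vartheta=0$. We know of no earlier sharp bound in terms of the tolerance, the distribution of
the errors or the parameter $\vartheta$.

The article is organized as follows. Section~\ref{sec:models} describes the error models.
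Section~\ref{sec:factor} factorizes the update and reduces the effect of the errors to a scalar
recursion. Section~\ref{sec:conv} proves the upper bound for bounded errors.
Section~\ref{sec:sensitivity} states the matching lower bound and the results for random errors,
whose proofs are given in the Appendix. Section~\ref{sec:numerical} returns to the experiment of
\cite{ko}, and Section~\ref{sec:conclusion} concludes.

We use the following notation. The Euclidean norm is $\|\cdot\|$. For a positive definite matrix
$M$ and a real or complex vector $v$, we put $\|v\|_M=\|M^{1/2}v\|$. The order $\preceq$ is the
positive semidefinite order, and $H_k=B_k^{-1}$. We write $X\lesssim Y$ if $X\le CY$ for a constant
$C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. These constants are absolute unless we say
otherwise. None of them depends on $n$.

\section{Models of Inexact Line Search}
\label{sec:models}
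The following assumption is in force throughout.
\begin{assumption}
\label{ass:main}
\begin{enumerate}
 \item $x_0\ne x^*$, and $A\preceq B_0\preceq\kappa A$ for a number $\kappa\ge2$.
 \item $|\eps_k|\le0.9$ for all $k$.
 \item The target accuracy satisfies $0<\delta\le\kappa^{-3}$.
\end{enumerate}
\end{assumption}
The first condition holds for $B_0=\|A\|I$, with $\kappa$ any bound on the condition number of
$A$. The third lets us absorb factors polynomial in $\kappa$ into the accuracy. We put
\begin{align*}
 N=\min\{k: f(x_k)\le\delta f(x_0)\},\qquad \ell=\log(1/\delta)\ge3\log\kappa>2 .
\end{align*}

In the first model the errors are arbitrary subject to $|\eps_k|\le h$. This is the usual line
search. Indeed, for $s=x_{k+1}-x_k$ we have
\begin{align*}
 \nabla f(x_{k+1})^\top s=-\eps_k\nabla f(x_k)^\top s,\qquad
 f(x_{k+1})-f(x_k)=\tfrac12(1-\eps_k)\nabla f(x_k)^\top s .
\end{align*}
Hence the strong Wolfe conditions with curvature constant $h$ and sufficient decrease constant at
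most $(1-h)/2$ accept exactly the steps with $|\eps_k|\le h$.

In the second model the errors are independent copies of a random variable $\eps$.
\begin{definition}[error profile]
Let $0<|\eps|\le0.9$. The profile of $\eps$ is $\Psi(t)=\E\log(1+t/\eps^2)$ for $t\ge0$. We call
$\eps$ regular if there is a constant $K_0$ such that
\begin{align}
 \label{eqn:regular}
 \Psi(t)\le K_0\,\E\frac{t}{t+\eps^2}\qquad(0<t\le1).
\end{align}
For regular $\eps$, the time scale $T_\eps$ is the positive solution of
\begin{align}
 \label{eqn:timescale}
 T^2\,\Psi(\vartheta+1/T)=\kappa .
\end{align}
\end{definition}
A regular profile is finite, increasing and concave, with $\Psi(0)=0$ and $\Psi(t)\ge t/2$ on
$[0,2]$. By concavity, $T\,\Psi(\vartheta+1/T)$ is nondecreasing in $T$. So \eqref{eqn:timescale}
has exactly one solution. If $\kappa\ge\Psi(2)$, then $T_\eps\ge1$, and therefore
$T_\eps\ge\sqrt{\kappa/\Psi(2)}$. In the following examples the constants depend on the
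distribution.

\begin{example}
Suppose that $\E\eps^{-2}<\infty$, as for a constant bias $\eps=h$. For $t\le1$ we have
$t/2\le\E[t/(t+\eps^2)]\le\Psi(t)\le t\,\E\eps^{-2}$. So $\eps$ is regular and
$T_\eps\asymp\min\{\kappa,\sqrt{\kappa/\vartheta}\}$.
\end{example}

\begin{example}
Suppose that $\Prob(|\eps|\le s)\asymp s^\nu$ for $0<s\le1$, where $0<\nu<2$. Integration by parts
gives
\begin{align*}
 \Psi(t)=\int_0^\infty\frac{2t\,\Prob(|\eps|\le s)}{s(s^2+t)}\,ds,\qquad
 \E\frac t{t+\eps^2}=\int_0^\infty\frac{2ts\,\Prob(|\eps|\le s)}{(s^2+t)^2}\,ds .
\end{align*}
Both are of order $t^{\nu/2}$ for $t\le1$. So $\eps$ is regular and
$T_\eps\asymp\min\{\kappa^{2/(4-\nu)},\sqrt\kappa\,\vartheta^{-\nu/4}\}$.
\end{example}

\begin{example}
The uniform distribution on $[-h,h]$ is the case $\nu=1$. Explicitly,
\begin{align}
 \label{eqn:uniform-profile}
 \Psi(t)\le\frac1h\int_0^\infty\log(1+t/s^2)\,ds=\frac{\pi\sqrt t}{h}.
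\end{align}
\end{example}

\section{Factorization of the Broyden Update}
\label{sec:factor}
The methods are invariant under the substitution $x\mapsto A^{1/2}(x-x^*)$,
$B\mapsto A^{-1/2}BA^{-1/2}$. In all proofs we use the new coordinates, in which
$f(x)=\|x\|^2/2$, $y=s$ and $I\preceq B_0\preceq\kappa I$. Define
\begin{align*}
 r_k=\|x_k\|^2,\qquad p_k=x_k^\top H_kx_k,\qquad q_k=\|H_kx_k\|^2,\qquad z_k=p_k-q_k .
\end{align*}
If $x_k\neq0$, then $\alpha_k=p_k/q_k$, and we also define
\begin{align*}
 d_k=\alpha_kp_k,\qquad \xi_k=\frac{d_k}{r_k},\qquad \beta_k=\alpha_k-1=\frac{z_k}{q_k},\qquad
 c_k=1-\vartheta\frac{z_k}{p_k}.
\end{align*}
Here $\xi_k\in(0,1]$ is the fraction of $f(x_k)$ that an exact step would remove. Let
$u_k=H_kx_k/\sqrt{q_k}$, $P_k=I-u_ku_k^\top$ and $\hat x_k=P_kx_k$. Since
$B_ku_k=x_k/\sqrt{q_k}$ and $u_k^\top B_ku_k=\alpha_k$, the iteration reads
\begin{align}
 \label{eqn:iteration}
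 x_{k+1}=\hat x_k-\eps_k\sqrt{d_k}\,u_k,\qquad
 B_{k+1}=P_kB_kP_k+u_ku_k^\top-\vartheta\frac{\hat x_k\hat x_k^\top}{p_k}.
\end{align}
In particular $r_{k+1}=r_k-(1-\eps_k^2)d_k$. We have $B^{DFP}=P_kB_kP_k+u_ku_k^\top$ and
$(B^{BFGS})^{-1}=P_kH_kP_k+u_ku_k^\top$. This gives the classical fact \cite{fletcher} that
$I\preceq B_k\preceq\kappa I$ for all $k$. Consequently
\begin{align}
 \label{eqn:basic}
 1\le\alpha_k\le\kappa,\qquad \frac{r_k}\kappa\le p_k\le d_k\le r_k,\qquad
 \frac{r_k-p_k}{\kappa}\le z_k\le \frac{r_k}4 .
\end{align}

We now factorize the error $B_k-I$. Starting from $F_0=(B_0-I)^{1/2}$ and $S_0=I$, define
\begin{align*}
 v_k=F_k^\top H_kx_k,\qquad w_k=S_kv_k,\qquad F_{k+1}=P_kF_k,\qquad
 S_{k+1}=S_k-\vartheta\frac{w_kw_k^\top}{p_k},
\end{align*}
and put $\Gamma_k=S_k^{-1}$ and $M_k=\Gamma_k+F_k^\top F_k$. Note that $M_0=B_0$.

\begin{lemma}
\label{lem:factor}
We have $0\prec S_k\preceq I$, $B_k=I+F_kS_kF_k^\top$ and
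$z_k=\|w_k\|_{\Gamma_k}^2=\|v_k\|_{S_k}^2$. If $x_k\ne0$, then $c_k>0$,
$S_{k+1}\succeq c_kS_k$ and $\Gamma_{k+1}w_k=v_k/c_k$. Moreover, for some $\gamma_k\in[0,1]$,
\begin{align}
 \label{eqn:dual}
 M_{k+1}=M_k-\gamma_k\frac{v_kv_k^\top}{q_k},\qquad
 w_{k+1}=w_k-\frac1{c_k}M_{k+1}^{-1}v_k .
\end{align}
\end{lemma}
\begin{proof}
We use induction, dropping the index $k$ and writing $+$ for $k+1$. From $B=I+FSF^\top$ we get
$Fw=x-Hx$. Hence
\begin{align*}
 v^\top w=z,\qquad Mw=F^\top x,\qquad F_+w=\hat x .
\end{align*}
The last identity and \eqref{eqn:iteration} give $B_+=I+F_+S_+F_+^\top$. Since
$ww^\top\preceq zS$, we have $S_+\succeq cS$, where $c\ge q/p>0$. Also $S_+v=cw$. Next,
\begin{align*}
 \Gamma_+=\Gamma+\frac{\vartheta}{cp}vv^\top,\qquad F_+^\top F_+=F^\top F-\frac{vv^\top}q ,
\end{align*}
where the first identity is the Sherman--Morrison formula. This proves the formula for $M_+$, with
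$\gamma=1-\vartheta q/(cp)\in[0,1]$. Finally $F_+^\top u=0$, so
\[
 M_+w_+=F_+^\top x_+=F_+^\top\hat x=F_+^\top F_+w=M_+w-v/c.\qedhere
\]
\end{proof}

The error $\eps_k$ does not appear in \eqref{eqn:dual}. The next lemma shows that it enters only
through the scalar $q_{k+1}$.

\begin{lemma}
\label{lem:scalar}
Let $x_k\neq0$. There are numbers $a_k\in[0,1]$ and $\hat q_k\ge0$ such that $a_k$, $\hat q_k$ and
$z_{k+1}$ are determined by $\eps_0,\dots,\eps_{k-1}$, and
\begin{gather}
 q_{k+1}=\hat q_k+\eps_k^2d_k,\qquad z_{k+1}+2\hat q_k\le \frac{z_k}{c_k},\qquad
 z_{k+1}\le(1-a_k)\frac{z_k}{c_k},\label{eqn:scalar1}\\
 v_k^\top M_{k+1}^{-1}v_k=c_ka_kz_k,\qquad
 v_{k+1}^\top M_{k+1}^{-1}v_{k+1}\le\hat q_k\le \frac{a_kz_k}{c_k}.\label{eqn:scalar2}
\end{gather}
\end{lemma}
\begin{proof}
The matrix $W=M_+^{-1}\Gamma_+$ is self-adjoint for the inner product defined by $\Gamma_+$, and
its spectrum lies in $(0,1]$. Let $\mathfrak m$ be its spectral measure at the vector $w$. This
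measure does not depend on $\eps_k$, and its mass is $\|w\|_{\Gamma_+}^2=z/c$. Let $a$ be its mean,
so that $\int s\,d\mathfrak m(s)=az/c$. If $z=0$, put $a=0$.

We have $B_+F_+Ww=F_+S_+M_+Ww=F_+w=\hat x$ and $B_+u=u$. Hence
$H_+x_+=F_+Ww-\eps\sqrt d\,u$, and the two terms are orthogonal. So $q_+=\hat q+\eps^2d$ with
$\hat q=\|F_+Ww\|^2$. Using $F_+^\top F_+=M_+-\Gamma_+$, $w_+=(I-W)w$, $v=c\,\Gamma_+w$ and
$v_+=\Gamma_+w_+$, we obtain
\begin{align*}
 \hat q&=\int s(1-s)\,d\mathfrak m,& z_+&=\int(1-s)^2\,d\mathfrak m,\\
 v^\top M_+^{-1}v&=c^2\int s\,d\mathfrak m,& v_+^\top M_+^{-1}v_+&=\int s(1-s)^2\,d\mathfrak m .
\end{align*}
All claims follow by comparing the integrands on $(0,1]$.
\end{proof}

Suppose that $z_{k+1}>0$, so that $z_k>0$ as well. Put
\begin{align*}
 G_k=\frac{d_k}{z_k}=\beta_k+2+\frac1{\beta_k}\ge4,\qquad
 \tau_k=\frac{z_k}{c_kz_{k+1}}\ge1,\qquad \sigma_k=\frac{\hat q_k}{z_{k+1}} .
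\end{align*}
We use the definition of $G_k$ whenever $z_k>0$. Dividing \eqref{eqn:scalar1} by $z_{k+1}$ gives
the basic recursion
\begin{align}
 \label{eqn:recursion}
 \frac1{\beta_{k+1}}=\sigma_k+c_k\tau_kG_k\,\eps_k^2,\qquad
 0\le\sigma_k\le\frac{\tau_k-1}2,\qquad a_k\le\log\tau_k .
\end{align}
If $\vartheta\le1/2$, then $1\le1/c_k\le1+2\vartheta\le2$. In this case $z_{k+1}\le2z_k$, and
\begin{align}
 \label{eqn:budget}
 \sum_{k<j}\log\tau_k\le\log\frac{z_0}{z_j}+2\vartheta j\qquad\text{whenever }z_j>0 .
\end{align}
For DFP the sequence $z_k$ is nonincreasing. It is related to the quantities used for DFP in
\cite{powell71,liu}.

Here is an informal explanation of the exponent $2/3$, which is not used in the proofs. If DFP
needs $T$ steps to halve $f$, then $\sigma_k$ is typically about $1/T$. By \eqref{eqn:recursion},
a step of length about $T$ occurs when $|\eps_k|\lesssim T^{-1/2}$. For uniform errors this has
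probability about $T^{-1/2}$, so the mean step length is about $\sqrt T$. The lengths of $T$ steps
must add up to about $\kappa$, which gives $T^{3/2}\approx\kappa$.

\section{Convergence Analysis}
\label{sec:conv}
For $0\le h\le0.9$ define
\begin{align*}
 T_h=\sqrt\kappa+\min\big\{h\kappa,\sqrt{h\kappa/\vartheta}\big\},
\end{align*}
where the minimum is $h\kappa$ if $\vartheta=0$.

\begin{theorem}[upper bound for bounded errors]
\label{thm:upper}
If $|\eps_k|\le h$ for all $k$, then $N\lesssim T_h\log(1/\delta)$.
\end{theorem}

\begin{lemma}
\label{lem:sums}
For all admissible errors,
\begin{align}
 \label{eqn:sums}
 \sum_{k<N}\xi_k\le6\ell,\qquad N\le6\kappa\ell,\qquad \sqrt\vartheta\,N\le11\sqrt\kappa\,\ell .
\end{align}
Moreover, let $T>0$ and $\rho=\max\{1,\vartheta T\}/\kappa$. Then $p_k<\rho r_k$ holds for at most
$19\,T\ell$ indices $k<N$.
\end{lemma}
\begin{proof}
We have $\log(r_k/r_{k+1})\ge0.19\,\xi_k$ and $\xi_k\ge1/\kappa$, so $N$ is finite. Since
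$r_{N-1}>\delta r_0$, we get $\sum_{k<N}\xi_k\le\ell/0.19+1\le6\ell$. This proves the first two
bounds.

Let $\omega_k=x_k^\top B_kx_k/r_k\in[1,\kappa]$, with $\omega_k=1$ if $x_k=0$. By
\eqref{eqn:iteration} and \eqref{eqn:basic},
\begin{align*}
 \omega_{k+1}r_{k+1}
 =\omega_kr_k-\alpha_k(2r_k-d_k)+\eps_k^2d_k-\vartheta\frac{(r_k-d_k)^2}{p_k}
 \le\omega_kr_k-\vartheta\frac{(r_k-d_k)^2}{p_k}.
\end{align*}
Divide by $r_k$, and use $r_{k+1}/r_k\ge1-\xi_k$, $(1-\xi_k)^2\ge1-2\xi_k$ and
$r_k/p_k\le\kappa$. The result is $\vartheta r_k/p_k\le\omega_k-\omega_{k+1}+3\kappa\xi_k$. Hence
\begin{align}
 \label{eqn:rp}
 \vartheta\sum_{k<N}\frac{r_k}{p_k}\le19\kappa\ell .
\end{align}
Since $\xi_kr_k/p_k=\alpha_k\ge1$, the Cauchy--Schwarz inequality gives
$\vartheta N^2\le114\kappa\ell^2$. For the last claim, there is no such index if
$\vartheta T\le1$. Otherwise each such index contributes more than $\kappa/T$ to the left side of
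\eqref{eqn:rp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eqn:sums} we may assume $\vartheta\le1/2$. Take $T=T_h$ and $\rho$ as in
Lemma~\ref{lem:sums}. Then
\begin{align}
 \label{eqn:rho}
 \frac1\rho\le\kappa\le T^2,\qquad \frac\vartheta\rho\le\frac\kappa T\le T,\qquad
 \frac h\rho=\min\Big\{h\kappa,\frac{h\kappa}{\vartheta T}\Big\}\le T .
\end{align}
From \eqref{eqn:scalar1} we get $p_{k+1}=z_{k+1}+q_{k+1}\le(1+2\vartheta)p_k-q_k+h^2d_k$. Thus
$\Pi_k=p_k+\rho r_k$ satisfies
\begin{align*}
 \frac{\Pi_{k+1}}{\Pi_k}\le1-\frac{q_k}{\Pi_k}+2\vartheta+\frac{h^2\xi_k}{\rho}.
\end{align*}
Take logarithms and sum over $k\le N-2$. Since $\Pi_0/\Pi_{N-1}\le\kappa/\delta$, we obtain
\begin{align*}
 \sum_{k\le N-2}\frac{q_k}{\Pi_k}\le2\ell+2\vartheta N+\frac{6h^2\ell}\rho .
\end{align*}
Let $\mathcal K$ be the set of $k\le N-2$ with $p_k\ge\rho r_k$. For $k\in\mathcal K$ we have
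$1/\alpha_k\le2q_k/\Pi_k$ and $\alpha_k\le\xi_k/\rho$. By the Cauchy--Schwarz inequality and
\eqref{eqn:rho},
\begin{align*}
 |\mathcal K|^2\le\sum_{k\in\mathcal K}\alpha_k\sum_{k\in\mathcal K}\frac1{\alpha_k}
 \lesssim\frac\ell\rho\Big(\ell+\vartheta N+\frac{h^2\ell}\rho\Big)\lesssim T^2\ell^2+T\ell N .
\end{align*}
Lemma~\ref{lem:sums} gives $N\le1+19T\ell+|\mathcal K|$. Hence
$N\lesssim T\ell+\sqrt{T\ell N}$, which implies $N\lesssim T\ell$.
\end{proof}

\section{Sensitivity to Step-Length Errors}
\label{sec:sensitivity}
All our lower bounds are attained on one problem, which does not depend on $\vartheta$ or on the
error model. Let $\Lambda_n$ be the $n$ by $n$ tridiagonal matrix with $2$ on the diagonal and
$-1$ next to it. The value $f(x_0)$ is a sum of $n$ contributions, one from each eigenvector of
$A$. We say that $x_0$ is \emph{$\eta$-spread} if each contribution is at least $\eta f(x_0)$.

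\begin{definition}[model problem]
Let $\kappa\ge100$ and $\delta\le\kappa^{-3}$. The model problem has
\begin{align*}
 n=\big\lfloor\sqrt\kappa\,\ell/72\big\rfloor,\qquad
 A=\kappa^{-1}I+\tfrac14(1-\kappa^{-1})\Lambda_n,\qquad B_0=I,
\end{align*}
and its starting point is $(1/n)$-spread.
\end{definition}

\begin{theorem}[lower bound for bounded errors]
\label{thm:lower}
For every $\vartheta\in[0,1]$ and $h\in[0,0.9]$ there are errors $\eps_k\in[0,h]$ for which
$N\gtrsim T_h\log(1/\delta)$ on the model problem.
\end{theorem}

\begin{theorem}[random errors]
\label{thm:random}
Let the errors be independent copies of a regular random variable $\eps$. There is a constant $C$,
depending only on the distribution of $\eps$, such that the following hold for all $\kappa\ge C$
and $\vartheta\in[0,1]$.
\begin{enumerate}
 \item On every problem satisfying Assumption~\ref{ass:main}, $\E N\le C\,T_\eps\log(1/\delta)$.
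 \item On the model problem, $N\gtrsim T_\eps\log(1/\delta)$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

For DFP with uniform errors we also determine the dependence on $h$, up to a logarithmic factor.

\begin{theorem}[DFP with uniform errors]
\label{thm:uniform}
Let $\vartheta=0$, and let the errors be independent and uniform on $[-h,h]$, where $0<h\le0.9$.
Put $T=\sqrt\kappa+(h\kappa)^{2/3}$. Then
\begin{align*}
 \E N\lesssim\log^2(e/h)\;T\log(1/\delta)
\end{align*}
on every problem satisfying Assumption~\ref{ass:main}. On the model problem,
$N\gtrsim T\log(1/\delta)$ with probability at least $0.9$.
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:lower}, and the upper bounds in
Appendix~\ref{app:upper}. The usual lower bound for tridiagonal problems
\cite[Section 2.1]{nesterov} uses only the degree of the residual polynomial, and cannot exceed
the complexity of conjugate gradients. We show in addition that step-length errors limit the
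growth of this polynomial in the complex plane. A polynomial of slow growth that equals $1$ at
zero cannot be small at many eigenvalues near zero, whatever its degree.

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, a member of the family keeps the complexity of
conjugate gradients for all strong Wolfe steps if and only if
\begin{align*}
 h=O(\vartheta+\kappa^{-1/2}).
\end{align*}
So no fixed tolerance is enough for DFP, while a BFGS weight as small as the tolerance repairs it.
By Theorem~\ref{thm:uniform}, uniform errors are tolerated by DFP up to the larger size
$h\approx\kappa^{-1/4}$, if logarithmic factors are ignored.

This classification differs from the one given by the influence function. Within the Broyden
family, the influence function is bounded only for $\vartheta=1$ \cite[Section 5]{ko}. The order
of the iteration count on quadratics is preserved by every fixed $\vartheta$ except $\vartheta=0$.

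\section{Comparison with Numerical Studies}
\label{sec:numerical}
Problem 1 of \cite[Section 6]{ko} is to minimize $\frac12x^\top\Lambda_nx-\mathbf 1^\top x$, where
$\mathbf 1=(1,\dots,1)^\top$. Up to an additive constant, this is our problem with $A=\Lambda_n$.

\begin{corollary}
\label{cor:ko}
Fix $h\in(0,0.9]$ and $j\ge7$. Let $A=\Lambda_n$, $B_0=4I$ and $\delta=n^{-j}$, and let $x_0$ be
$n^{5-j}$-spread. The following hold as $n\to\infty$.
\begin{enumerate}
 \item For BFGS with arbitrary errors in $[-h,h]$, $N=n^{1+o(1)}$.
 \item For DFP with independent errors uniform on $[-h,h]$, $N=n^{4/3+o(1)}$ in probability.
 \item For DFP with $\eps_k=h$ for all $k$, $N=n^{2+o(1)}$.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:cor}. The Gaussian starting point of \cite{ko} is
$n^{-10}$-spread with probability tending to one. Indeed, with such probability $f(x_0)=O(n^3)$
and every coordinate of $x_0-x^*$ in the eigenbasis exceeds $n^{-2}$ in modulus, while all
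eigenvalues are at least $4/(n+1)^2$.

The corollary predicts that, under uniform errors, the ratio of the DFP count to the BFGS count
grows like $n^{1/3+o(1)}$. Table~\ref{tbl:ratio} lists the ratios computed from the counts
published in \cite{ko}. From $n=100$ to $n=1000$ they grow by a factor between $2.3$ and $2.4$,
and $10^{1/3}\approx2.15$. The comparison is only indicative, because \cite{ko} uses a different
stopping rule and does not report $B_0$. We have run no new experiments.

\begin{table}[tb]
\centering
\caption{Ratio of DFP iterations to BFGS iterations on Problem 1, from the data of \cite{ko}.}
\label{tbl:ratio}
\vspace{2mm}
\begin{tabular}{c|ccc}
 $h$ & $n=100$ & $n=500$ & $n=1000$\\\hline
 0.1 & 1.62 & 2.71 & 3.86\\
 0.2 & 1.90 & 3.07 & 4.52\\
 0.3 & 2.10 & 3.38 & 4.90
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sec:conclusion}
We have determined the complexity of the convex Broyden family on quadratic functions under
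bounded errors and under regular random errors in the step length. On a quadratic function, an
error leaves the current update unchanged. By \eqref{eqn:recursion}, it caps the next exact step
length instead, and for DFP the cap is $1+1/(4\eps_k^2)$. This is why the influence function of a
single update does not see the slowdown.

The lower bounds carry over to every class of problems that contains the model problem. The upper
bounds use that $f$ is quadratic and that $B_0\succeq A$, and we have not extended them beyond
this setting. We also do not know the correct power of $\log(1/h)$ in Theorem~\ref{thm:uniform},
or the corresponding exponents for the self-scaling updates that \cite{ko} derives from Bregman
divergences.

\appendix

\section{Proofs of the Lower Bounds}
\label{app:lower}
We first prove an inequality that holds for every run on a tridiagonal problem. Let
\begin{align*}
 J=\min\{k\ge0: z_{k+1}\le\delta r_0\}.
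\end{align*}
Since $z_k\le r_k$, we have $J+1\le N$. For an integer $m\ge1$ define
\begin{align*}
 t=\vartheta+\frac\ell m,\qquad L_k=1+\beta_k(a_k+t),\qquad
 D_m=\sum_{k=0}^{\min\{J,m-1\}}\log L_k .
\end{align*}
Suppose that $\vartheta\le1/2$ and $j\le\min\{J,m\}$. If $j\ge1$, then
$\log(z_0/z_j)\le\ell-\log4$. So \eqref{eqn:recursion}, \eqref{eqn:budget} and $a_j\le1$ give the
first two of the bounds
\begin{align}
 \label{eqn:asum}
 \sum_{k<j}\log\tau_k\le2mt,\qquad \sum_{k\le j}a_k\le2mt,\qquad \log L_j\le2mt .
\end{align}
These two are trivial for $j=0$. The third follows from $L_j\le\kappa(1+t)$.

\begin{proposition}
\label{prop:key}
Let $A=\mu I+\frac14(1-\mu)\Lambda_n$ with $0\le\mu\le1/2$, let $B_0=I$, and let $x_0$ be
$\eta$-spread. Suppose that Assumption~\ref{ass:main} holds and that
\begin{align}
 \label{eqn:delta}
 \delta\le\eta\,e^{-6n\sqrt\mu}/(4n)^4 .
\end{align}
Then $N\ge n$. If moreover $\vartheta\le1/2$ and $N\le m$, then
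\begin{align}
 \label{eqn:key}
 n^2\lesssim m\,(D_m+mt+m\mu).
\end{align}
\end{proposition}
The model problem has $\mu=1/\kappa$, $\eta=1/n$ and $n\ge\sqrt\kappa\,\ell/144$. It satisfies
\eqref{eqn:delta}, because $\kappa^{5/2}\le e^{5\ell/6}$ gives
\begin{align*}
 256\,n^5e^{6n/\sqrt\kappa}\delta\le256\,(\ell/72)^5e^{-\ell/12}
 \le256\Big(\frac{60}{72e}\Big)^5<1 .
\end{align*}

\begin{proof}
In the normalized coordinates $M_0^{-1}=H_0=A$. The eigenvalues of $A$ are
\begin{align*}
 \lambda_j=\mu+\tfrac12(1-\mu)(1-\cos\phi_j),\qquad \phi_j=\frac{j\pi}{n+1},\qquad 1\le j\le n .
\end{align*}

\emph{Step 1: the residual polynomial.}
Put $\Delta_k=M_{k+1}^{-1}v_k/c_k=w_k-w_{k+1}$. The recursions for $S_k$ and $M_k$ give
\begin{align*}
 v_k=w_k+\sum_{j<k}\frac{\vartheta\,w_j^\top v_k}{p_j}\,w_j,\qquad
 \Delta_k=A\Big(\frac{v_k}{c_k}+\sum_{j\le k}\frac{\gamma_j\,v_j^\top\Delta_k}{q_j}\,v_j\Big).
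\end{align*}
Accordingly, define scalar polynomials $Q_k,R_k$ and vector polynomials $g_k,b_k$ in a complex
variable $\lambda$ by $Q_0=1$ and
\begin{align*}
 g_k&=\sum_{j<k}\frac{\vartheta Q_j}{p_j}\,w_j,& R_k&=Q_k+g_k^\top v_k,\\
 b_k&=\sum_{j<k}\frac{\gamma_jR_j}{q_j}\,v_j,&
 Q_{k+1}&=Q_k-\lambda\Big(\frac{R_k}{c_k}+b_{k+1}^\top\Delta_k\Big).
\end{align*}
By induction, $w_k=Q_k(A)w_0$, $v_k=R_k(A)w_0$, $\deg Q_k\le k$ and $Q_k(0)=1$.

Let $Q=Q_{J+1}$. Since $\Gamma_{J+1}\succeq I$, we have
$\|Q(A)w_0\|^2\le z_{J+1}\le\delta r_0$. The squared $j$th coordinate of $w_0=F_0H_0x_0$ in the
eigenbasis is at least $\lambda_j(1-\lambda_j)\eta r_0$. Also
$\lambda_j(1-\lambda_j)\ge\frac1{16}\sin^2\phi_j\ge(2n+2)^{-2}$. Therefore
\begin{align}
 \label{eqn:small}
 |Q(\lambda_j)|\le4n\sqrt{\delta/\eta}\le\frac{e^{-3n\sqrt\mu}}{4n}\qquad(1\le j\le n).
\end{align}

\emph{Step 2: $Q$ must grow.}
For $j\le K\le n$ let $\mathcal L_{j,K}=\prod_{i\le K,\,i\ne j}\lambda_i/(\lambda_i-\lambda_j)$.
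These are the Lagrange weights at $0$ for the nodes $\lambda_1,\dots,\lambda_K$. The factors with
$i>j$ exceed one, so $|\mathcal L_{j,K}|\le|\mathcal L_{j,n}|$.

The affine map that sends each $\lambda_j$ to $\cos\phi_j$ sends $0$ to $\cosh\omega$, where
$e^\omega=(1+\sqrt\mu)/(1-\sqrt\mu)\le e^{3\sqrt\mu}$. The numbers $\cos\phi_j$ are the zeros of
the Chebyshev polynomial $U_n$ of the second kind. It satisfies
$|U_n'(\cos\phi_j)|=(n+1)/\sin^2\phi_j$ and $U_n(\cosh\omega)\le(n+1)e^{n\omega}$. Hence
\begin{align*}
 |\mathcal L_{j,n}|=\frac{U_n(\cosh\omega)\sin^2\phi_j}{(n+1)(\cosh\omega-\cos\phi_j)}
 \le2e^{3n\sqrt\mu}.
\end{align*}
Together with \eqref{eqn:small} and $Q(0)=1$, this gives
\begin{align}
 \label{eqn:gap}
 \Big|Q(0)-\sum_{j\le K}\mathcal L_{j,K}Q(\lambda_j)\Big|\ge\frac12\qquad(1\le K\le n).
\end{align}
Interpolation at $n$ nodes is exact for degrees below $n$. So $N\ge J+1\ge\deg Q\ge n$.

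By Hermite's formula \cite[Theorem 11.1]{trefethen}, which is an application of the residue
theorem, the difference in \eqref{eqn:gap} equals
\begin{align*}
 \frac1{2\pi i}\oint_{|\lambda|=4\lambda_K}\frac{Q(\lambda)}\lambda
 \prod_{j\le K}\frac{\lambda_j}{\lambda_j-\lambda}\,d\lambda .
\end{align*}
Each factor of the product has modulus at most $1/3$. Thus
\begin{align}
 \label{eqn:mustgrow}
 \max_{|\lambda|=4\lambda_K}|Q(\lambda)|\ge3^K/2\qquad(1\le K\le n).
\end{align}

\emph{Step 3: $Q$ cannot grow fast.}
Now let $\vartheta\le1/2$ and $N\le m$. Fix a complex $\lambda$ and put
\begin{align*}
 V_k=\max\Big\{|Q_k|,\ \sqrt{z_k}\,\|g_k\|_{\Gamma_k},\ \sqrt{tz_k}\,\|b_k\|_{M_k^{-1}}\Big\}.
\end{align*}
Then $V_0=1$. Since $\|v_k\|_{S_k}^2=z_k$, we have $|R_k|\le2V_k$. We estimate the three terms of
$V_{k+1}$ for $k\le J$.

First, $\Gamma_{k+1}\preceq\Gamma_k/c_k$ and $z_{k+1}\le z_k/c_k$, so
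\begin{align*}
 \sqrt{z_{k+1}}\,\|g_{k+1}\|_{\Gamma_{k+1}}\le\frac1{c_k}\Big(1+\frac{\vartheta z_k}{p_k}\Big)V_k
 =\frac{2-c_k}{c_k}V_k\le\frac{V_k}{c_k^2}.
\end{align*}
Second, \eqref{eqn:scalar2} gives $\|v_k\|^2_{M_{k+1}^{-1}}\le a_kz_k$. By \eqref{eqn:dual} it
follows that $M_k\preceq(1+\beta_ka_k)M_{k+1}$. Hence
\begin{align*}
 \sqrt{tz_k}\,\|b_{k+1}\|_{M_{k+1}^{-1}}\le\big(\sqrt{1+\beta_ka_k}+2\beta_k\sqrt{a_kt}\big)V_k
 \le L_k^2V_k .
\end{align*}
Replacing $z_k$ by $z_{k+1}$ on the left costs at most a factor $c_k^{-1/2}$. Third,
$\|\Delta_k\|_{M_{k+1}}^2=a_kz_k/c_k\le2a_kz_k$, so
\begin{align*}
 |Q_{k+1}|\le V_k+|\lambda|\big(4+\sqrt{2a_k/t}\,L_k^2\big)V_k
 \le L_k^2\big(1+|\lambda|(5+a_k/t)\big)V_k .
\end{align*}
Together these give $V_{k+1}\le L_k^2\exp\big(4\vartheta+|\lambda|(5+a_k/t)\big)V_k$. We multiply
over $k\le J\le m-1$ and use \eqref{eqn:asum} to obtain
\begin{align}
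 \label{eqn:growth}
 \log|Q(\lambda)|\le2D_m+4mt+7m|\lambda| .
\end{align}

\emph{Step 4: comparison.}
We have $\lambda_K\le\mu+\frac52K^2/n^2$. Take $K=\lfloor n^2/(140m)\rfloor$, which is at most $n$
because $m\ge n$. If $K\ge1$, then \eqref{eqn:mustgrow} and \eqref{eqn:growth} give
\begin{align*}
 K-1\le2D_m+4mt+28m\mu+70mK^2/n^2\le2D_m+4mt+28m\mu+K/2 .
\end{align*}
This also holds for $K=0$. Since $n^2\le140m(K+1)$ and $mt\ge1$, we obtain \eqref{eqn:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Proposition~\ref{prop:key} gives $N\ge n\gtrsim\sqrt\kappa\,\ell$ for all errors. This settles the
cases $h=0$ and $\vartheta>1/2$. Otherwise choose
\begin{align*}
 \eps_k=\min\big\{h,\sqrt{h/G_k}\big\},
\end{align*}
with $\eps_k=0$ if $z_k=0$, and take $m=N$. For $k<J$, \eqref{eqn:recursion} yields
\begin{align}
 \label{eqn:adversary}
 \tfrac12\min\{h^2G_k,h\}\le\frac1{\beta_{k+1}}\le\frac{\tau_k-1}2+\tau_kh .
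\end{align}
We claim that $1/G_{k+1}\le2h+\log\tau_k$. If $\tau_k\le2$, this follows from
$1/G_{k+1}\le1/\beta_{k+1}$ and $\tau_k-1\le2\log\tau_k$. If $\tau_k>2$, it follows from
$G_{k+1}\ge4$. The left inequality in \eqref{eqn:adversary} now gives, for $2\le k\le J$,
\begin{align*}
 \beta_k\le\frac4h\Big(1+\frac{\log\tau_{k-2}}h\Big),\qquad\text{and hence}\qquad
 \log L_k\le\frac{\log\tau_{k-2}+4(a_k+t)}h .
\end{align*}
By \eqref{eqn:asum}, $D_m\le4mt+14mt/h$. So \eqref{eqn:key} becomes
\begin{align*}
 \kappa\ell^2\lesssim\frac{\vartheta N^2}h+\frac{\ell N}h+\frac{N^2}\kappa .
\end{align*}
One of the three terms is at least a third of the sum. Therefore
$N\gtrsim\ell\min\{\sqrt{h\kappa/\vartheta},h\kappa\}$. Combined with
$N\gtrsim\sqrt\kappa\,\ell$, this proves the theorem.\qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:random} and \ref{thm:uniform}}
Consider the setting of Proposition~\ref{prop:key} with $\vartheta\le1/2$ and independent errors
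of profile $\Psi$. Let $k<J$, and put $\chi=v_{k+1}^\top M_{k+1}^{-1}v_{k+1}\le\hat q_k$. By
\eqref{eqn:dual}, Lemma~\ref{lem:scalar} and the Sherman--Morrison formula,
\begin{align*}
 c_{k+1}a_{k+1}\beta_{k+1}=\frac{v_{k+1}^\top M_{k+2}^{-1}v_{k+1}}{q_{k+1}}
 =\frac{\chi}{q_{k+1}-\gamma_{k+1}\chi}\le\frac{\hat q_k}{\eps_k^2d_k}
 \le\frac{a_k}{4c_k\eps_k^2}.
\end{align*}
Also $\beta_{k+1}\le1/\eps_k^2$ by \eqref{eqn:recursion}. Since $c_kc_{k+1}\ge1/4$, we get
\begin{align*}
 L_{k+1}\le1+(a_k+t)/\eps_k^2 .
\end{align*}
By Lemma~\ref{lem:scalar}, the number $a_k$ and the event $\{k<J\}$ are determined by
$\eps_0,\dots,\eps_{k-1}$. Using \eqref{eqn:asum} and the concavity of $\Psi$, we find
\begin{align*}
 \E D_m\le2mt+\E\sum_{k<\min\{J,m-1\}}\Psi(a_k+t)\le2mt+m\Psi(3t)\le2mt+3m\Psi(t).
\end{align*}
Markov's inequality and \eqref{eqn:key} now give, for every integer $m\ge1$,
\begin{align}
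 \label{eqn:prob}
 \Prob(N\le m)\lesssim\frac{m^2}{n^2}\big(\Psi(t)+t+\mu\big),\qquad t=\vartheta+\frac\ell m .
\end{align}

We specialize to the model problem. Let $T\ge1$ be any number with
$T^2\Psi(\vartheta+1/T)\le4\kappa$. We claim that $N\gtrsim T\ell$ with probability at least $0.9$.
Since $\Psi(s)\ge s/2$ on $[0,2]$, we have $T^2(\vartheta+1/T)\le8\kappa$. If $\vartheta>1/2$,
then $T\le4\sqrt\kappa$ and the claim follows from $N\ge n$.

Otherwise let $m=\lfloor\bar c\,T\ell\rfloor$ with $0<\bar c\le1$. We may assume $m\ge1$. Both
$m\Psi(\vartheta+\ell/m)$ and $m(\vartheta+\ell/m)$ are nondecreasing in $m$, so
$m^2(\Psi(t)+t)\le12\bar c\,\kappa\ell^2$. Since $T\le8\kappa$, we also have
$m^2\mu\le64\bar c\,\kappa\ell^2$. By \eqref{eqn:prob}, $\Prob(N\le m)\lesssim\bar c$. A small
absolute $\bar c$ proves the claim.

For Theorem~\ref{thm:random} take $T=T_\eps$, with $\kappa\ge\max\{100,\Psi(2)\}$. For
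Theorem~\ref{thm:uniform} we always have $N\ge n\gtrsim\sqrt\kappa\,\ell$. If $h\kappa\ge1$, we
may also take $T=(h\kappa)^{2/3}$, because \eqref{eqn:uniform-profile} gives
$T^2\Psi(1/T)\le\pi\kappa$.\qed

\subsection{Proof of Corollary \ref{cor:ko}}
\label{app:cor}
Dividing $f$ and $B_0$ by $4$ does not change the iterates. It puts us in the setting of
Proposition~\ref{prop:key} with $\mu=0$ and $\kappa=(n+1)^2$. Assumption~\ref{ass:main} and
\eqref{eqn:delta} hold for large $n$, and $\ell=j\log n$. The upper bounds follow from
\eqref{eqn:sums}, Theorem~\ref{thm:uniform} and Markov's inequality.

The lower bound for BFGS is $N\ge n$. For uniform errors, \eqref{eqn:uniform-profile} and
\eqref{eqn:prob} give $\Prob(N\le m)\lesssim(m^{3/2}\sqrt\ell/h+m\ell)/n^2$. This tends to zero
for $m=\lfloor n^{4/3}/\log n\rfloor$. For $\eps_k=h$ the run is deterministic and
$\Psi(t)\le t/h^2$. So \eqref{eqn:prob} with $m=N$ gives $N\gtrsim h^2n^2/\ell$.\qed

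\section{Proofs of the Upper Bounds for Random Errors}
\label{app:upper}
We begin with some common preparations, for which we assume $\vartheta\le1/2$. Let $\E_k$ denote
the conditional expectation given $\eps_0,\dots,\eps_{k-1}$. By Lemma~\ref{lem:scalar},
\begin{align*}
 \bar J=\min\{k\ge0:\ r_k\le\delta r_0\ \text{ or }\ z_{k+1}\le\delta^{11}r_0\}
\end{align*}
is a stopping time for this conditioning, and $\bar J\le N\le6\kappa\ell$. Hence, in the
expectation of a sum over $k<\bar J$, we may apply $\E_k$ to the $k$th term. We claim that
\begin{align}
 \label{eqn:NJ}
 N\le\bar J+1+12\ell .
\end{align}
Otherwise all indices $k=\bar J+1+i$ with $0\le i\le\lfloor12\ell\rfloor$ are less than $N$. Since
$z_k$ at most doubles in a step, they satisfy
$z_k\le2^{12\ell}\delta^{11}r_0\le\delta^2r_0\le r_k/(2\kappa)$. By \eqref{eqn:basic} they have
$\xi_k\ge p_k/r_k\ge1/2$, which contradicts \eqref{eqn:sums}.

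So it suffices to bound $\E\bar J$. The event $\{\bar J=0\}$ is deterministic, and we may assume
$\bar J\ge1$. Then $z_k\ge\delta^{11}r_0/2$ for $k\le\bar J$. From \eqref{eqn:budget} and
\eqref{eqn:sums} we get
\begin{align}
 \label{eqn:prep}
 0\le\log G_k\le12\ell\ \ (k\le\bar J),\qquad
 \sum_{k<\bar J}\log\tau_k\le11\ell+2\vartheta\bar J,\qquad
 \sum_{k<\bar J}\xi_{k+1}\le7\ell .
\end{align}
In particular, for $0<t\le1$,
\begin{align}
 \label{eqn:badtau}
 \#\{k<\bar J:\tau_k>1+t\}\lesssim(\ell+\vartheta\bar J)/t .
\end{align}

\subsection{Proof of the upper bound in Theorem \ref{thm:random}}
In this proof the constants may depend on the distribution of $\eps$. Put $T=T_\eps$,
$t_0=\vartheta+1/T$ and $t=C_1t_0$. The constant $C_1\ge2$ is chosen at the end, and the other
constants in the case $t\le1$ do not depend on it.

Recall that $T\gtrsim\sqrt\kappa$. If $t>1$ and $\kappa$ is large, then
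$\vartheta\ge1/(2C_1)$, and the claim follows from \eqref{eqn:sums}. We therefore assume $t\le1$,
which implies $\vartheta\le1/2$.

We first show that $G_k$ is often bounded. For $k<\bar J$, \eqref{eqn:recursion} gives
\begin{align*}
 G_{k+1}\le2+\frac{\tau_k}2+0.81\,\tau_kG_k+\frac1{\eps_k^2}
 \le\tau_kG_k\Big(0.81+\frac{3+\eps_k^{-2}}{G_k}\Big).
\end{align*}
The function $\psi(G)=\E\log(0.81+(3+\eps^{-2})/G)$ is finite because $\Psi$ is. As $G\to\infty$
it decreases to $\log0.81<-0.2$. Choose $G_*\ge4$ with $\psi(G_*)\le-0.1$. Taking logarithms,
summing and using \eqref{eqn:prep}, we obtain
\begin{align}
 \label{eqn:drift}
 0.1\,\E\bar J\le23\ell+2\vartheta\,\E\bar J+(0.1+\psi(4))\,\E\,\#\{k<\bar J:G_k\le G_*\}.
\end{align}

Let $\rho=\max\{1,\vartheta T\}/\kappa\ge Tt_0/(2\kappa)$. Call an index $k<\bar J$ \emph{good} if
\begin{align*}
 G_k\le G_*,\qquad \tau_k\le1+t,\qquad p_k\ge\rho r_k .
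\end{align*}
This event is determined by $\eps_0,\dots,\eps_{k-1}$. For good $k$ we have
\begin{align*}
 z_{k+1}\ge\frac{z_k}2=\frac{d_k}{2G_k}\ge\frac{\rho r_k}{2G_*},\qquad
 \frac1{\beta_{k+1}}\le t+2G_*\eps_k^2\le2C_1G_*(t_0+\eps_k^2).
\end{align*}
Since $\xi_{k+1}\ge\beta_{k+1}z_{k+1}/r_k$, conditions \eqref{eqn:regular} and
\eqref{eqn:timescale} give
\begin{align*}
 \E_k\xi_{k+1}\gtrsim\frac\rho{C_1}\,\E\frac1{t_0+\eps^2}
 \gtrsim\frac{T\,\Psi(t_0)}{C_1\kappa}=\frac1{C_1T}.
\end{align*}
By \eqref{eqn:prep}, the expected number of good indices is $\lesssim C_1T\ell$. The other indices
with $G_k\le G_*$ are counted by \eqref{eqn:badtau} and Lemma~\ref{lem:sums}. Thus
\eqref{eqn:drift} yields a constant $C_0$ such that
\begin{align*}
 \E\bar J\le C_0\Big(\frac{\ell+\vartheta\,\E\bar J}t+C_1T\ell\Big)
 \le\frac{C_0}{C_1}\big(T\ell+\E\bar J\big)+C_0C_1T\ell .
\end{align*}
The choice $C_1=\max\{2,2C_0\}$ and \eqref{eqn:NJ} complete the proof.\qed

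\subsection{Proof of the upper bound in Theorem \ref{thm:uniform}}
Here $\vartheta=0$, $c_k=1$, and all constants are absolute. The threshold $G_*$ above depends on
$h$. To avoid this, we compare $X_k=\log G_k$ with a reflected random walk. Put
\begin{align*}
 Y=2\log(e/h)>2,\qquad \zeta_k=Y+\log\eps_k^2 .
\end{align*}
Then $1-\zeta_k/2$ is a standard exponential variable. So $\E\zeta_k=0$, $\E\zeta_k^2=4$, and
$\Prob(|\zeta_k|>s)\le e^{1-s/2}$ for all real $s$. For $k<\bar J$, \eqref{eqn:recursion} reads
\begin{align}
 \label{eqn:walk}
 -\log\beta_{k+1}=X_k-Y+\zeta_k+Z_k,\qquad
 Z_k=\log\tau_k+\log\Big(1+\frac{\sigma_k}{\tau_kG_k\eps_k^2}\Big)\ge0 .
\end{align}
With $y=|\log\beta_{k+1}|$ we have $G_{k+1}=e^y(1+e^{-y})^2$. Hence
\begin{align}
 \label{eqn:reflect}
 e^{-y/2}\le2G_{k+1}^{-1/2},\qquad 0\le X_{k+1}-y\le4G_{k+1}^{-1/2}.
\end{align}

Consider the function $\varphi(s)=Y|s|-\min\{s^2,Y^2\}$, which is even, nonnegative and
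$Y$-Lipschitz. We claim that, for $X\ge0$ and an absolute constant $C$,
\begin{align}
 \label{eqn:potential}
 \E\,\varphi(X-Y+\zeta_k)\le\varphi(X)-1+CY\big(e^{-X/2}+e^{-|X-Y|/2}\big).
\end{align}
Suppose first that $X\le Y$. For all real $s$ we have $\varphi(s)\le s(Y-s)+2Y\Delta+\Delta^2$,
where $\Delta$ is the distance from $s$ to $[0,Y]$. Take $s=Y-X-\zeta_k$. Then
$\E[s(Y-s)]=\varphi(X)-4$ and $\Delta\le\max\{0,|\zeta_k|-\min\{X,Y-X\}\}$. The tail bound for
$\zeta_k$ gives \eqref{eqn:potential}.

Suppose next that $X=Y+s$ with $s>0$, so that $\varphi(X)=Ys$. The tail bound gives
$\E|s+\zeta_k|-s\lesssim e^{-s/2}$ and
\begin{align*}
 1-\E\min\{(s+\zeta_k)^2,Y^2\}\le\Prob(|\zeta_k|>s-1)\lesssim e^{-s/2}.
\end{align*}
This proves \eqref{eqn:potential} in the second case.

From \eqref{eqn:walk} and \eqref{eqn:reflect} we obtain
\begin{align*}
 \varphi(X_{k+1})&\le\varphi(X_k-Y+\zeta_k)+Y\big(Z_k+4G_{k+1}^{-1/2}\big),\\
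 e^{-|X_k-Y|/2}e^{-|\zeta_k|/2}&\le e^{-|X_k-Y+\zeta_k|/2}\le2G_{k+1}^{-1/2}+Z_k/2 .
\end{align*}
Jensen's inequality gives $\E e^{-|\zeta_k|/2}\ge1/e$. So \eqref{eqn:potential} implies
\begin{align*}
 1+\E_k\varphi(X_{k+1})-\varphi(X_k)\lesssim Y\,\E_k\big[G_k^{-1/2}+G_{k+1}^{-1/2}+Z_k\big].
\end{align*}
We sum over $k<\bar J$ and use \eqref{eqn:prep}, which also gives $\varphi(X_0)\le12Y\ell$. The
result is
\begin{align}
 \label{eqn:local}
 \E\bar J\lesssim Y\ell+Y\,\E\sum_{k<\bar J}
 \Big[G_k^{-1/2}+\Psi\Big(\frac{\sigma_k}{\tau_kG_k}\Big)\Big].
\end{align}

Let $t=1/T$. Every summand in \eqref{eqn:local} is $\lesssim Y$, because
$\sigma_k/(\tau_kG_k)\le1$ and $\Psi(1)\le Y+\log2$. By \eqref{eqn:badtau}, the indices with
$\tau_k>1+t$ contribute $\lesssim Y\ell/t$ to the sum.

For the other indices put $\chi_k=\min\{1,\sqrt{t/G_k}/h\}$. By \eqref{eqn:uniform-profile}, the
summand is $\lesssim(Y+h/\sqrt t)\chi_k$. Now $\chi_k$ is the conditional probability of the event
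$G_k\eps_k^2\le t$. On that event \eqref{eqn:recursion} gives $\beta_{k+1}\ge1/(3t)$, so
$\xi_{k+1}\ge\alpha_{k+1}/\kappa\ge1/(3t\kappa)$. Hence $\chi_k\le3t\kappa\,\E_k\xi_{k+1}$. By
\eqref{eqn:prep}, the expected sum of these $\chi_k$ is at most $21t\kappa\ell$. Altogether
\begin{align*}
 \E\bar J\lesssim Y^2\ell\Big(\frac1t+\kappa t+h\kappa\sqrt t\Big)\le3Y^2T\ell,
\end{align*}
since $T\ge\sqrt\kappa$ and $T\ge(h\kappa)^{2/3}$. With \eqref{eqn:NJ}, this proves the
theorem.\qed

\end{document}
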